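# Spurious singularities of atomic density correlations: origin and dimension at every body order

Claude

*Autonomous unpublished manuscript*

## Abstract

Descriptors built from $\nu$-point correlations of the neighbour density can have *spurious singularities*: environments at which the Jacobian has a null direction that symmetry does not require. The published examples arise where two branches of indistinguishable structures cross. It was left open whether this is the only mechanism, and how many singularities survive as $\nu$ grows. We address both questions in the complete basis limit. We exhibit asymmetric environments at which the power spectrum is singular and yet locally injective. For $N\ge4$ neighbours, we prove that the spurious singularities of the power spectrum form a set of dimension exactly $2N+1$. For every $\nu\ge3$ and large $N$ the dimension is $N+O_\nu(1)$. If the number of neighbours on any line through the centre and in any radial shell is bounded, the dimension is at most $2^{3-\nu}N+O(1)$, which is sharp for $\nu=2,3,4,5$.

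## Keywords

Atomistic machine learning, structural descriptors, Jacobian singularities, body order

## Plain language summary

Machine-learning models of materials describe the surroundings of an atom by lists of distances and angles. For some arrangements these lists do not respond to a small deformation, so the model cannot predict the corresponding force. We show that this can happen even when no two nearby arrangements are confused with each other. We also measure how large the set of such blind spots is as the description is made richer.

## Introduction

Many descriptors used in atomistic machine learning are discretizations of one hierarchy, the rotationally averaged $\nu$-point correlations of the neighbour density [3]. The cases $\nu=2$ and $\nu=3$ are the power spectrum and the bispectrum. Neither is injective [2]: there are *degenerate pairs* of non-congruent environments with equal features. Degenerate pairs have since been found up to $\nu=7$ [4]. Other work constructs complete descriptors outside this hierarchy [5], bounds the polynomial degree needed for completeness [6], or proves injectivity for generic configurations [7,8].

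The corresponding local question was studied by Pozdnyakov, Zhang, Ortner, Csányi and Ceriotti [1]. They showed that a symmetry of the environment forces null directions of the Jacobian on every smooth invariant descriptor. They also showed that, for $\nu=2,3$, further null directions appear where the two members of a family of degenerate pairs meet. These spurious singularities are harmful, since no smooth model built on the descriptor can have a force along them. Ref. [1] could not decide whether all spurious singularities arise in this way, and it asked how common they are and how many remain at higher order. We know of no earlier bound on their dimension beyond what follows from generic regularity.

The purpose of this paper is to answer these questions. We first show that a spurious singularity can occur with no degenerate pair nearby. Its abundance therefore cannot be read off from that of degenerate pairs, and we go on to determine the dimension of the singular set directly.

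The family in Section 2.2 comes from [1,2]. Hiding a deformation behind several partial symmetries is an idea from [2,4], and rings of coprime sizes are used in [4,6]. Counting parameters by transcendence degree is standard in rigidity theory [8], and the quadratic forms in Lemma 2 and Section 2.1 follow the theory of bipartite frameworks [9]. Lemma 6 is a standard halving argument, of the kind behind logarithmic bounds in reconstruction problems [10].

## 1 Theory

### 1.1 Symmetry-adapted $\nu$-correlations

An *environment* $A$ consists of $N$ distinct nonzero vectors of $\mathbb R^3$, called atoms, all of one species. Its density $\rho$ is a sum of identical Gaussians centred on the atoms. Its *$\nu$-correlation* is the average of $\rho^{\otimes\nu}$ over $O(3)$. Two environments are *congruent* if an element of $O(3)$ maps one to the other, and $\operatorname{Sym}(A)=\{g\in O(3):gA=A\}$.

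Lines and planes always pass through the origin, and "collinear" refers to such lines. A *shell* is the set of all atoms of a given radius.

For a tuple $t$ of atoms, let $G(t)$ be its Gram matrix. Tuples with the same Gram matrix are *copies* of one another and form a *class*. A displacement $v=(v_x)_{x\in A}$ changes inner products at the rate
$$h(x,y)=v_x\cdot y+x\cdot v_y,$$
and we write $H(t)=(h(t_i,t_j))_{i,j}$.

**Lemma 1.** Two environments have the same $\nu$-correlation if and only if their multisets $\{G(t):t\in A^\nu\}$ agree. A displacement is a null vector of the Jacobian of the $\nu$-correlation if and only if $\sum_{t\in\mathcal C}H(t)=0$ for every class $\mathcal C\subset A^\nu$.

*Proof.* The correlation is the convolution of $\mu=\int\sum_t\delta_{gt}\,dg$ with a Gaussian, and this convolution is injective on compactly supported distributions. Both $\mu$ and its derivative along $v$ are invariant, so they are determined by their values on invariant polynomials. These are the polynomials $P$ in the Gram matrix. The values are $\sum_tP(G(t))$ and $\sum_t dP_{G(t)}(H(t))$. The value and gradient of $P$ can be prescribed at any finite set of points, which gives both claims. ∎

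The conditions pass to shorter tuples, by repeating entries, and to any union of shells. For a tuple $s$ of at most $\nu$ points, not all collinear, put
$$E(s)=\{g\in O(3): gs_i\in A\text{ for all }i\}.$$
Each tuple of atoms congruent to $s$ comes from equally many $g$. A null vector therefore satisfies
$$\sum_{g\in E(s)}H(gs)=0.\tag{1}$$

### 1.2 Symmetric and spurious singularities

A smooth invariant function has the same derivative along $v$ as along the average of $v$ over $\operatorname{Sym}(A)$. If this average is an infinitesimal rotation, $v$ is null for every smooth descriptor. This accounts for the symmetric singularities of [1]. We call $A$ a *spurious singularity of order $\nu$* if the $\nu$-correlation has any other null vector.

An invariant displacement takes values in the span of $A$, and such a displacement has $h\equiv0$ exactly when it is an infinitesimal rotation. So $A$ is spurious if and only if there is a $\operatorname{Sym}(A)$-invariant null vector with $h\not\equiv0$.

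In that case, unless $A$ is collinear, some non-collinear pair has $H(a,b)\ne0$. Indeed, if all $h(x,x)$ vanish then $h$ vanishes on collinear pairs.

Let $\Sigma_\nu(N)\subset\mathbb R^{3N}$ be the set of spurious singularities of order $\nu$. It decreases with $\nu$. Let $\Sigma_\nu^L(N)$ be the subset with at most $L$ atoms on each line and in each shell. Both sets are semialgebraic and defined over $\mathbb Q$. Their dimensions below include the three rotational degrees of freedom.

### 1.3 Counting parameters

The dimension of a semialgebraic set defined over $\mathbb Q$ is the largest transcendence degree of its points, as follows from cylindrical decomposition [11, Ch. 2]. We therefore work with the transcendence degree $\operatorname{td}(A)$ of the coordinates of $A$.

By a *field* we mean a subfield of $\mathbb R$ of finite transcendence degree that contains every real number algebraic over it. We write $F(U)$ for the smallest field containing $F$ and the coordinates of $U$, and $\operatorname{td}(U/F)$ for its transcendence degree over $F$. This is a submodular function of $U$. An $F$-vector, $F$-line, $F$-plane or $F$-isometry is one defined over $F$. We use two elementary facts.

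* **(F1)** An isometry that maps two non-collinear $F$-vectors to $F$-vectors is an $F$-isometry.
* **(F2)** If $y$ lies on no $F$-line, the only $F$-isometries fixing $y$ are the identity and, when $y$ lies in an $F$-plane, the reflection in that plane.

For an atom $y$, let $T(y)$ be the set of $F$-isometries $g$ with $gy\in A$, and let $O(y)=T(y)y$. The sets $O(y)$ partition $A$, and $\operatorname{td}(O(y)/F)=\operatorname{td}(y/F)$.

**Lemma 2.** Suppose that the atoms of $S\subset A$ and their displacements are $F$-vectors. Let $y$ be an atom with $v_y\in\operatorname{span}S$ and $H(x,y)=0$ for all $x\in S$.

1. If $\operatorname{td}(y/F)=3$, then $h$ vanishes on $S$.
2. If $\operatorname{td}(y/F)=2$ and $y$ lies in an $F$-plane $\Pi$, then, after subtracting an infinitesimal rotation, $v$ vanishes on $S\setminus\Pi$ and is normal to $\Pi$ on $S\cap\Pi$.

*Proof.* The equations $x\cdot v_y=-v_x\cdot y$ give $v_y=My$ for a matrix $M$ over $F$. Since $y\cdot My=0$, this quadratic form vanishes identically on $\mathbb R^3$ in case 1, and on $\Pi$ in case 2. There $M$ agrees with a skew matrix over $F$. Subtracting that rotation makes $v_y=0$.

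Each $v_x$ is now an $F$-vector orthogonal to $y$. It is zero in case 1 and normal to $\Pi$ in case 2. In case 2, $v_x\cdot x=0$ forces $v_x=0$ when $x\notin\Pi$. ∎

### 1.4 Pedagogical example

Describe three numbers by the multisets $\{r_1,r_1,r_3\}$ and $\{r_2,r_2,r_3\}$. This description is injective, because the repeated entries can be recognized. At a point with $r_1=r_2=r_3$, however, every smooth symmetric function of either multiset is stationary along $(1,1,-2)$. The description is thus singular without being ambiguous. Section 2.1 realizes this with the radii of three atoms.

### 1.5 Main results

**Theorem 1.** For every $N\ge11$ there is an $(N-2)$-dimensional family of environments with trivial symmetry group, each of which has the following properties.

* The Jacobian of the power spectrum has exactly one null direction besides the rotations.
* In some neighbourhood, any two environments with the same power spectrum are congruent.

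**Theorem 2.**

* (a) For $N\ge4$, $\ \dim\Sigma_2(N)=2N+1$.
* (b) For $N\ge6$, $\ N+2\le\dim\Sigma_3(N)\le N+5$.
* (c) For each $\nu\ge3$ there is $C_\nu$ such that $N-C_\nu\le\dim\Sigma_\nu(N)\le N+5$ for all $N\ge C_\nu$.

**Theorem 3.** Put $\gamma_\nu=2^{3-\nu}$ for $2\le\nu\le5$. For $\nu\ge6$, let $1/\gamma_\nu$ be four times the product of the first $\nu-5$ odd primes. There are constants $C_\nu$ and $C'_L$ such that, for $L,N\ge C_\nu$,
$$\gamma_\nu N-C_\nu\le\dim\Sigma^L_\nu(N)\le2^{3-\nu}N+C'_L.$$

The number of free parameters per neighbour, for large $N$, is therefore as follows.

| $\nu$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\Sigma_\nu$ | 2 | 1 | 1 | 1 | 1 |
| $\Sigma_\nu^L$ | 2 | 1 | 1/2 | 1/4 | between 1/12 and 1/8 |

## 2 Singularities of the power spectrum

### 2.1 A singularity without degenerate pairs

We prove Theorem 1. Let $A$ consist of the four shells
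$$\begin{aligned}
X&=\{e_1,\ e_2,\ e_3\}, & Y&=\{(1,-1,1),\ (1,-1,-1)\},\\
Z&=\{(1,1,0),\ (-1,0,1),\ (0,-1,-1)\}, & R&=\{(1,2,6),\ (6,1,2),\ (2,6,1)\}.
\end{aligned}$$

The inner products between $Y$ and $R$ are $\pm3,\pm5,\pm7$. Those between $Z$ and $R$ are $\pm3,\pm7,\pm8,5,-4,-1$. Every pair in $(Y\cup Z)\times R$ is therefore alone in its class. A symmetry must fix the basis $R$, so $\operatorname{Sym}(A)$ is trivial.

**The null vector.** The set $X\times Y$ splits into two classes, whose first entries are $e_1,e_1,e_3$ and $e_2,e_2,e_3$. Every class in $X\times X$, $X\times Z$ or $X\times R$ has each $e_i$ equally often as first entry. By Lemma 1, the displacement
$$v^0_{e_1}=e_1,\qquad v^0_{e_2}=e_2,\qquad v^0_{e_3}=-2e_3,$$
with all other atoms fixed, is null.

**There are no others.** For any null vector, the one-element classes give $v_x\cdot x=0$ outside $X$. The two classes in $X\times Y$ show that the radial components on $X$ are proportional to $(1,1,-2)$. It remains to prove:

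$(*)$ A null vector with $v_x\cdot x=0$ for all $x$ is an infinitesimal rotation.

Define a matrix $M$ by $Mr=v_r$ for $r\in R$. The one-element classes give $v_s=-M^Ts$ for $s\in Y\cup Z$. Hence the form $x\cdot Mx$ vanishes on $Z$ and on $R$.

The atoms of $Z$ lie on three distinct lines in the plane with normal $(1,-1,1)$. So the form is the product of $x_1-x_2+x_3$ and another linear form. The first factor is nonzero on each atom of $R$, so the second vanishes on a basis. Thus $M$ is skew, and after subtracting it only $X$ moves.

Put $u_{ij}=v_{e_i}\cdot e_j$, so that $u_{ii}=0$. The classes in $X\times Y$ and $X\times Z$ with inner products $\pm1$ give
$$-2u_{12}+u_{31}-u_{32}=0,\qquad 2u_{21}+u_{31}-u_{32}=0,$$
$$u_{12}+u_{21}-u_{31}=0,\qquad u_{13}-u_{23}-u_{32}=0.$$
The classes in $X\times R$ with inner products $1$ and $2$ give $2\alpha+6\beta=0$ and $6\alpha+\beta=0$, where
$$\alpha=u_{12}+u_{23}+u_{31},\qquad\beta=u_{13}+u_{21}+u_{32}.$$
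So $\alpha=\beta=0$.

Write $u_{12}=t$. The first three equations give $u_{21}=-t$, $u_{31}=0$ and $u_{32}=-2t$. Then $\alpha=\beta=0$ gives $u_{23}=-t$ and $u_{13}=3t$. The fourth equation becomes $6t=0$, which proves $(*)$.

**Local injectivity.** Let $A'$ and $A''$ be close to $A$ and have the same power spectrum. Denote by $x'$ and $x''$ their atoms near $x\in A$. Distinct classes of $A$ remain separated, so the multisets of perturbed Gram matrices agree class by class.

The one-element classes give $|x'|=|x''|$ outside $X$. On $X$ the same follows from the two classes in $X\times Y$, as in Section 1.4.

Put $m_x=(x'+x'')/2$ and $w_x=x'-x''$. We have the exact identity
$$x'\cdot y'-x''\cdot y''=w_x\cdot m_y+m_x\cdot w_y .$$
Thus $w_x\cdot m_x=0$ for all $x$, and the right-hand side sums to zero over each class of $A$.

This is a linear system for $w$ whose coefficients depend continuously on $m$. At $m=A$ its solution space has dimension three, by $(*)$. For $m$ near $A$ the dimension is at most three, so the only solutions are the infinitesimal rotations of $m$. The right-hand side then vanishes for all $x,y$, and $A'$ and $A''$ are congruent.

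**The family.** The proof is unchanged if we slightly vary the four radii and the direction of $(1,2,6)$, keeping $R$ closed under cyclic shifts.

We may also add $N-11$ atoms on the line through $(1,1,1)$, with new and distinct radii. Each forms a single class with $X$, so $v^0$ remains null. Each forms one-element classes with the spanning set $Y\cup Z$, which determine its radius and its displacement. Including rotations, there are $4+2+(N-11)+3=N-2$ parameters. ∎

### 2.2 A family of maximal dimension

Following [1,2], take the pair $x_\pm=(\pm a,\pm b,c)$. Add $N-2$ atoms with new and distinct radii, each lying in the plane $e_1^\perp$ or $e_2^\perp$. Include among them $y_1=(0,p,q)$ and $y_2=(p',0,q')$, and let $acpp'\ne0$.

Reflection in either plane acts on the set $\{x_\pm\}$ as $b\mapsto-b$. By Lemma 1 the power spectrum is even in $b$, so the $b$-direction is null at $b=0$. For this direction $h(x_+,y_1)=p\neq0$. A symmetry fixes $y_1$, $y_2$ and $x_++x_-$, and so is trivial.

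The $2+2(N-2)$ parameters are determined, up to finitely many choices, by the Gram matrix. Adding rotations gives $\dim\Sigma_2(N)\ge2N+1$.

### 2.3 The upper bound

Let $v$ be a null vector of the power spectrum with $h\not\equiv0$. We show that $\operatorname{td}(A)\le2N+1$.

A shell of $m$ atoms has transcendence degree at most $2m+1$ over any field $F$. Call it *free over $F$* if equality holds. Its radius and stereographic coordinates are then algebraically independent. Any polynomial relation over $F$ among its atoms therefore holds for all $m$-tuples of vectors of equal length.

Suppose that $F$ contains the coordinates of a nonempty union of shells $A_1$, and that another shell $Y$ is free over $F$. Each pair in $A_1\times Y$ is then alone in its class. A pair of distinct atoms of $Y$ shares its class only with its reverse. Consequently
$$H(x,y)=0,\qquad h(y,y')=0\qquad(x\in A_1;\ y,y'\in Y).\tag{2}$$

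It suffices to find $A_1$ and $F$ with $\operatorname{td}F\le2|A_1|+1$ such that no other shell is free over $F$. Each remaining shell then contributes at most two parameters per atom.

If some $h(x,x)\ne0$, take for $A_1$ the shell of $x$ and let $F=\mathbb Q(A_1)$. By (2), no other shell is free.

Otherwise scale $v$ so that $h(a,b)=1$ for some non-collinear $a,b$. Let $A_0$ be the union of the shells of $a$ and $b$, with $n$ atoms. Another pair must cancel $h(a,b)$, so $n\ge3$. Put $\epsilon=1$ if $A_0$ is planar and $\epsilon=0$ otherwise.

Consider displacements $w$ of $A_0$ for which $w_x\cdot x$ is constant on each shell. They form a space of dimension at most $2n+2$. Those that preserve all inner products to first order have dimension at least $3+\epsilon$. In the planar case they include the $n$ normal displacements and the in-plane rotation. So the resulting variations of the Gram matrix form a space $\mathcal H$ with
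$$\dim\mathcal H\le2n-1-\epsilon.$$

This space has two subspaces that meet only in zero.

* Let $d$ be the transcendence degree of the Gram entries of $A_0$. The derivations $D:\mathbb Q(A_0)\to\mathbb R$ give a $d$-dimensional space of variations $D(x\cdot y)$, arising from $w_x=Dx$. Each is constant on every class.
* The variations in $\mathcal H$ that sum to zero on every class form a space defined over $\mathbb Q(A_0)$, say of dimension $\kappa$. It contains the restriction of $h$.

Hence $d+\kappa\le2n-1-\epsilon$. Let $F$ be generated by $A_0$ and the values of $h$ on $A_0$. Since $h(a,b)=1$,
$$\operatorname{td}F\le(d+3)+(\kappa-1)\le2n+1-\epsilon.$$

If $A_0$ is not planar, put $A_1=A_0$. If it is planar and no other shell is free over $F$, we are done. If it is planar and $Y$ is free, put $A_1=A_0\cup Y$ and replace $F$ by $F(Y)$.

In the remaining cases $A_1$ spans $\mathbb R^3$ and $\operatorname{td}F\le2|A_1|+1$. The values of $h$ on $A_1$ lie in $F$, by (2). The linear equations expressing them in terms of $v$ have a solution over $F$, and this solution differs from $v|_{A_1}$ by a rotation. We may therefore assume that $v$ consists of $F$-vectors on $A_1$.

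If a further shell were free, (2) and Lemma 2 would give $h(a,b)=0$. So none is, and Theorem 2(a) follows. ∎

## 3 Singularities of higher-order correlations

### 3.1 A family for the bispectrum

Take the atoms $\pm x$ and $\pm u$, where $x=(0,s,c)$, $u=(p,q,0)$ and $cpq\ne0$. Add $N-4$ atoms on the first and third coordinate axes, with at least one on each. Apart from the two antipodal pairs, let all radii be distinct.

A triple containing $x$ or $-x$ misses $\{\pm u\}$, or the added atoms on the first axis, or those on the third axis. In these three cases apply, respectively,
$$\operatorname{diag}(1,-1,1),\qquad\operatorname{diag}(-1,-1,1),\qquad\operatorname{diag}(1,1,-1).$$
Each map preserves the other two of those three sets, and acts on $\{\pm x\}$ as $s\mapsto-s$. The bispectrum is therefore even in $s$.

At $s=0$ the $s$-direction is null and has $h(x,u)=q\ne0$. A symmetry fixes both axes pointwise and preserves $\{\pm u\}$, so it is trivial. Counting $c,p,q$, the axial positions and the rotations gives $\dim\Sigma_3(N)\ge N+2$.

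### 3.2 Families at every order

Fix $\nu\ge2$, and put $s=\min(\nu-1,4)$ and $t=\nu-s$. We first define a group $P$ of order $2^s$ and functions $\varepsilon_1,\dots,\varepsilon_s:P\to\{\pm1\}$.

* For $s\le3$, $P$ consists of the diagonal sign matrices whose first $3-s$ entries equal $1$. The $\varepsilon_i$ are the other diagonal entries.
* For $s=4$, $P$ consists of the signed permutation matrices $k$ that preserve the third axis. The $\varepsilon_i$ are
$$k_{11}+k_{12},\qquad k_{11}-k_{12},\qquad k_{11}k_{22}+k_{12}k_{21},\qquad k_{33}.$$

In both cases the $\varepsilon_i$ define a bijection $P\to\{\pm1\}^s$. Right multiplication by a fixed element permutes these functions up to sign. For $s=4$ this holds because the last two are characters, while the first two are the products of the first row with $(1,\pm1,0)$.

Let $m$ be the product of the first $t$ odd primes, and let $R_n$ be the group of $n$-fold rotations about the third axis. Put
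$$\Gamma=R_mP,\qquad K_p=R_{m/p}P\quad\text{for each prime }p\mid m.$$
Extend the $\varepsilon_i$ to $\Gamma$ through $\Gamma/R_m\cong P$.

The environment has the following parts. All free coordinates are chosen algebraically independent.

* The orbit $X=\Gamma x_0$ of a point $x_0$.
* For each $i$, the half-orbit $Y_i=\{gy_i:\varepsilon_i(g)=1\}$ of a point $y_i$.
* For each $p\mid m$, a nonempty union $Z_p$ of $K_p$-orbits of points in the plane $e_3^\perp$.
* Any number of atoms on the positive third axis.

A symmetry preserves the spanning set $X$, so it is defined over $\mathbb Q(x_0)$. It maps $Y_1$ into $\Gamma y_1$, so it belongs to $\Gamma$. Preserving all the $Y_i$ puts it in $R_m$, and preserving all the $Z_p$ makes it the identity.

Displace only $X$, by $v_{gx_0}=\lambda(g)\,gx_0$, where
$$\lambda(g)=\prod_{i=1}^s\varepsilon_i(g)\prod_{p\mid m}\Big(\mathbf 1[g\in K_p]-\frac1p\Big).$$
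Clearly $h\not\equiv0$. To show that $v$ is null, split each class according to $\Gamma$-orbits. It is then enough to prove, for all atoms $q_1,\dots,q_{\nu-1}$, that
$$\sum_{g\in\Gamma}\lambda(g)\prod_{l}\mathbf 1[gq_l\in A]=0.\tag{3}$$

The factor $\mathbf 1[gq\in A]$ equals $1$ for $q\in X$. It is invariant under left multiplication by $K_p$ for $q\in Z_p$. For every other atom it has the form $(1\pm\varepsilon_j(g))/2$.

If some $Z_p$ contains none of the $q_l$, sum first over the cosets $R_pg$. Only the factor $\mathbf 1[g\in K_p]-1/p$ varies, and its sum is zero.

Otherwise at most $\nu-1-t=s-1$ factors have the form $(1\pm\varepsilon_j)/2$. Sum first over the cosets $Pg$. Only the signs vary, and they run once through $\{\pm1\}^s$. Some sign occurs in $\lambda$ alone, so the sum is zero. This proves (3).

Placing all but boundedly many atoms on the axis gives the lower bound in Theorem 2(c).

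Alternatively, place them in $Z_p$ for the largest $p\mid m$. Each orbit there has two parameters and $2^{s-1}m/p$ atoms, which is $\gamma_\nu$ parameters per atom. Put the remainder, smaller than one orbit, on the axis. No line or shell then holds more than $|\Gamma|$ atoms. This gives the lower bound in Theorem 3.

### 3.3 The upper bound

We prove that $\operatorname{td}(A)\le N+5$ for $A\in\Sigma_3(N)$, which completes Theorem 2. A collinear environment has $\operatorname{td}(A)\le N+2$. So fix an invariant null vector and a non-collinear pair with $H(a,b)\ne0$. All fields in this subsection contain the coordinates of $a$ and $b$.

For a field $F$, put $S=A\cap F^3$ and $Y=A\setminus S$. The *excess* of $F$ is $\operatorname{td}F-|S|$. Call $F$ *saturated* if
$$\operatorname{td}(U/F)>|U|\qquad\text{for every nonempty }U\subset Y.$$
Adjoining a set that violates this inequality does not raise the excess. So every field lies in a saturated field of no larger excess. We seek a field of excess at most five with $Y$ empty.

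Let $F$ be saturated and $y\in Y$. Then $y$ lies on no $F$-line, and $|O(y)|<\operatorname{td}(y/F)\le3$. By (F2), either $T(y)=\{1\}$, or $T(y)=\{1,\tau\}$ and $y$ is of one of two kinds:

* *paired*: $\operatorname{td}(y/F)=3$ and $\tau y\ne y$;
* *mirror*: $\operatorname{td}(y/F)=2$, $y$ lies in an $F$-plane, and $\tau$ is the reflection in that plane.

For both kinds, $|y|\notin F$ and $\operatorname{td}(y/F)=|O(y)|+1$. Every atom of $Y$ that lies in an $F$-plane is a mirror atom.

**Lemma 3.** If $F$ is saturated, no atom of $Y$ has its radius in $F$.

*Proof.* Suppose that $Z=\{z\in Y:|z|\in F\}$ is nonempty. All degrees in this proof are transcendence degrees over $F$. Each $z\in Z$ has degree two, lies in no $F$-plane, and has $T(z)=\{1\}$.

*Step 1: four atoms attached to $z$.* By (1), there is $g\ne1$ in $E(a,b,z)$. Put
$$p=ga,\qquad q=gb,\qquad z'=gz,\qquad Q=\{z,z',p,q\}.$$
The map $g$ is not an $F$-isometry, so $p$ and $q$ are not both in $S$. If just one were, the other would lie on a circle over $F$, contradicting saturation. Thus $p,q\in Z$, and $\{p,q\}$ and $g$ both have degree three.

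Suppose that $z'\in S$, or $z'=z$, or $z\in\{p,q\}$. Then $g$ has at most one free parameter over $F(z)$, so $Q$ has degree at most three. Saturation forces $Q\cap Y=\{p,q\}$, so that, say, $z=p$. Since $z\ne a,b$, we have $z'\ne p,q$, and hence $z'\in S$.

Now $z\cdot z'=ga\cdot gz=a\cdot z$ gives $z'=a$. So $g$ exchanges $a$ and $z$ and has degree at most two, a contradiction.

Hence $Q$ consists of four distinct atoms of $Z$. By saturation, $Q$ and the pair $(g,z)$ have degree five.

*Step 2: tight sets.* Call a nonempty $U\subset Y$ *tight* if it has degree $|U|+1$. By submodularity and saturation, two tight sets that meet have tight union and tight intersection. The sets $Q$ and $\{p,q\}$ are tight.

Any three atoms of $Q$ determine $(g,z)$ up to finitely many choices, so they have degree five. Any two that include $z$ or $z'$ leave at most one free parameter, so they have degree four. Therefore the only tight subsets of $Q$ are $Q$, $\{p,q\}$ and the singletons.

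*Step 3: a cycle.* Choose $g$ for every $z\in Z$. The map $z\mapsto z'$ has a cycle $z_1,\dots,z_m$ with $m\ge2$. Let $Q_j$ be the set attached to $z_j$, and put
$$U_0=\{z_1\},\qquad U_j=Q_1\cup\dots\cup Q_j.$$
These sets are tight. By Step 2, each $Q_m\cap U_j$ is either $\{z_1\}$ or $Q_m$. For $j=m-1$ it is $Q_m$, since it contains $z_m$.

For the first $j$ with $Q_m\subset U_j$, the set $Q_j$ contains three atoms of $Q_m$. Hence $Q_j=Q_m$. This set has only one tight pair, so $\{z_j,z_{j+1}\}=\{z_m,z_1\}$. As $j<m$, this gives $z_j=z_1$ and $z_{j+1}=z_m$.

We thus have $gz=z'$ and $g'z'=z$, where both $g$ and $g'$ map $\{a,b\}$ onto $\{p,q\}$. Put $a'=g'^{-1}p\in\{a,b\}$. Then
$$z\cdot p=z'\cdot a'=z\cdot g^{-1}a'.$$
By Step 1, $z$ has two free parameters over $F(g)$, so it lies in no $F(g)$-plane. Hence $gp=a'$. Now $g$ maps $(a,p)$ to $(p,a')$ and is defined over $F(p)$. It has degree at most two, a contradiction. ∎

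**Lemma 4.** If $F$ is saturated, then $S$ is a union of shells. Every $y\in Y$ has $T(y)=\{1,\tau\}$ with $\tau\notin\operatorname{Sym}(A)$.

*Proof.* The first claim is Lemma 3. With (F1), it gives $E(x,x',y)\subset T(y)$ for all non-collinear $x,x'\in S$. Apply (1) to $(a,b,y)$. There must be a second element $\tau$, with $H(\tau a,\tau b)=-H(a,b)$. Since $v$ is invariant, $\tau$ is not a symmetry. ∎

**Lemma 5.** Let $F$ be saturated, $x\in S$, $y\in Y$, $T(y)=\{1,\tau\}$ and $x\cdot y\ne0$. Every copy of $(x,y)$ is $(x,y)$ or $(\tau x,\tau y)$.

*Proof.* A copy $(x',y')$ has $x'\in S$ and $y'\in Y$. Over $F(y)$, the atom $y'$ lies on a circle whose affine span misses the origin. So $\operatorname{td}(y'/F(y))\le1$, and it is zero if $y'$ is a mirror atom. In both cases it is at most $|O(y')|-1$.

If $O(y')\ne O(y)$, their union would therefore violate saturation. So $y'=gy$ with $g\in T(y)$, and the $F$-vector $g^{-1}x'-x$ is orthogonal to $y$. If $y$ is paired, this vector is zero. If $y$ is a mirror atom, it is normal to the mirror, and $|x'|=|x|$ gives $g^{-1}x'\in\{x,\tau x\}$. ∎

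*Proof of the bound.* Choose a saturated $F_0\supset\mathbb Q(a,b)$ of excess at most four, with associated sets $S_0,Y_0$. If $Y_0$ is empty we are done. Otherwise take $y_0\in Y_0$. Adjoining $y_0$ raises the excess by at most one, so there is a saturated $F_1\supset F_0(y_0)$ of excess at most five.

Suppose that $Y_1$ contains an atom $y_1$. By Lemma 4, $T(y_1)=\{1,\tau\}$ is the same over both fields. We derive a contradiction.

*Step 1: the motion is confined to a line.* Let $w\in S_1$ satisfy $\tau w\notin A$, and put $\ell=\mathbb Rw$. For each $x\in S_1\setminus\ell$ we have $E(w,x,y_1)=\{1\}$, so $H(w,x,y_1)=0$. In particular $H(w,y_1)=0$, and we can subtract a rotation to make $v_w=v_{y_1}=0$.

The vectors $w,x,y_1$ are linearly independent. Otherwise $\tau$ would be the reflection in the plane of $w$ and $x$, and would fix $w$. Since $v_x$ is orthogonal to all three, $v$ vanishes on $S_1\setminus\ell$. One of $a,b$ therefore lies on $\ell$ and has nonzero displacement.

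*Step 2: such an atom $w$ exists.* The atom $y_0$ is collinear with neither $a$ nor $b$. By Step 1, $\tau y_0\in A$, so $T(y_0)=\{1,\tau\}$ over $F_0$. Thus $\tau$ is the same for all atoms of $Y_1$, and $\tau Y_1\subset A$.

Since $\tau$ is not a symmetry, some $w\in S_1$ has $\tau w\notin A$. Normalize $v$ as in Step 1, and let $x=\lambda w\in\{a,b\}$ have displacement $u=v_x\ne0$. Note that $\ell$ is an $F_0$-line.

*Step 3: constraints on $u$.* For $i=0,1$, put $c_i=y_i$ if $y_i\cdot w\ne0$. Otherwise let $c_i$ be the sum of the atoms orthogonal to $w$ in the shell of $y_i$. We claim that
$$u\cdot w=0,\qquad u\cdot c_i=0.\tag{4}$$

For any atom $z$, Lemma 1 shows that
$$h(x',z')-\lambda h(w',z')=(v_{x'}-\lambda v_{w'})\cdot z'$$
sums to zero over the copies $(w',x',z')$ of $(w,x,z)$.

If $y_i\cdot w\ne0$, then $(w,x,y_i)$ has no other copy, by Lemma 5 over $F_0$ and $\tau w\notin A$. So $H(w,x,y_i)=0$, which gives (4).

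If $y_i\cdot w=0$, then $\tau$ is the reflection with normal $\ell$, and so $-w\notin A$. Copies with $w'\notin\ell$ contribute zero, and all others have $w'=w$. Taking $z=w$ and then $z=y_i$ gives (4).

*Step 4: contradiction.* The vector $c_i$ is orthogonal to no nonzero $F_i$-vector in $\ell^\perp$. To see this, suppose it were.

* If $y_i\cdot w\ne0$, then $y_i$ would lie in an $F_i$-plane containing $\ell$, and $\tau$ would fix $w$.
* If $y_i\cdot w=0$, let $m$ be the number of atoms summed in $c_i$. They belong to $Y_i$ and have one radius and $m$ angles. The linear relation would leave at most $m$ parameters, violating saturation.

For $i=0$ this shows that $c_0\notin\ell$. Also $c_0$ is an $F_1$-vector, because $S_1$ is a union of shells. By (4), $u$ is parallel to the nonzero $F_1$-vector $w\times c_0$. Then $u\cdot c_1=0$ contradicts the case $i=1$.

Hence $Y_1$ is empty and $\operatorname{td}(A)\le N+5$. ∎

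## 4 Environments without crowded lines or shells

It remains to prove the upper bound in Theorem 3. For $\nu\le3$ it follows from the bounds above. Let $\nu\ge4$ and put $\delta=2^{3-\nu}$.

Take $A\in\Sigma^L_\nu(N)$ with an invariant null vector. We may assume that $N>L^3$. Then $A$ has more than $L^2$ shells, and there is a non-collinear pair with $H(a,b)\neq0$.

Choose a union $S$ of more than $L^2$ shells such that
$$a,b\in S,\qquad \operatorname{span}S=\operatorname{span}A,\qquad \operatorname{Sym}(S)=\operatorname{Sym}(A).$$
This can be done with $|S|=O_L(1)$. The shells of $a$ and $b$ together have at most $2L^2$ symmetries, and each added shell that removes a symmetry at least halves the group.

Let $F$ be generated by $S$ and $v|_S$, so that $\operatorname{td}F=O_L(1)$. It suffices to prove
$$\operatorname{td}(y/F)\le\delta\,|O(y)|\tag{5}$$
for all but $O_L(1)$ atoms $y$, and then to sum over the sets $O(y)$.

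Call $g^{-1}S$ the *view* of an isometry $g$, and put $f_p(g)=\mathbf 1[gp\in S]$. Consider a function $\psi$ on a finite set of isometries that depends only on the view. We say that $\psi$ has *strength $d$* if
$$\sum_g\psi(g)f_{p_1}(g)\cdots f_{p_j}(g)=0$$
for all $0\le j\le d$ and all points $p_1,\dots,p_j$.

**Lemma 6.** The support of a nonzero function of strength $d$ contains at least $2^{d+1}$ distinct views.

*Proof.* Suppose there are fewer. While more than one view remains, choose a point that distinguishes two of them. Split the remaining views according to whether they contain it, and keep the smaller part. After at most $d$ steps one view is left. It is singled out by a product of at most $d$ factors $f_p$ or $1-f_p$. The sum of $\psi$ against this product is nonzero, a contradiction. ∎

Two isometries with the same view differ on the left by an element of $\operatorname{Sym}(S)=\operatorname{Sym}(A)$. Since $v$ is invariant, the functions $\psi$ built from $h$ below depend only on the view.

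Take for $\psi$ an entry of $H(ga,gb)$ that is nonzero at $g=1$. By (1), it has strength $\nu-3$ on $E(a,b,y)\subset T(y)$. Hence, for every atom $y$,
$$|E(a,b,y)|\ge2^{\nu-2}.\tag{6}$$
The next two lemmas gain a further factor of two.

**Lemma 7.** If $y$ lies on no $F$-line and $H(x,y)\ne0$ for some $x\in S$, then $|T(y)|\ge2^{\nu-1}$.

*Proof.* Put $\ell=\mathbb Rx$. On $T(y)$, let $\psi(g)$ be a fixed entry of $H(gx,gy)$ when $gx\in S$, and zero otherwise. Choose the entry so that $\psi(1)\ne0$. For each $p\notin\ell$, apply (1) and (F1) to tuples beginning with $(x,p,y)$. This shows that $\psi f_p$ has strength $\nu-3$.

The lines through the shell of $x$ contain at most $L^2$ atoms, so some shell $S'$ of $S$ avoids all of them. The sum of $f_p$ over points $p\notin\ell$ with the radius of $S'$ equals $|S'|$ on the support of $\psi$. So $\psi$ itself has strength $\nu-3$, and its support contains at least four views.

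At most two of these agree with $S$ off $\ell$. Indeed, suppose that $gx\in S$ and that $g^{-1}S$ agrees with $S$ off $\ell$. Then $g(S\cap\ell')=S\cap g\ell'$ for every line $\ell'\ne\ell$. The lines $g\ell,g^2\ell,\dots$ all contain atoms until the sequence returns to $\ell$, so it does return, first at some step $j$. It follows that
$$g^{-1}S\cap\ell=g^{-j}(S\cap\ell)=\pm(S\cap\ell).$$

Consequently some $f_p$ with $p\notin\ell$ is non-constant on the support of $\psi$. The functions $\psi f_p$ and $\psi(1-f_p)$ are nonzero, have disjoint supports, and both have strength $\nu-3$. Apply Lemma 6 to each. ∎

**Lemma 8.** If $\operatorname{td}(y/F)=2$ and $y$ lies in an $F$-plane $\Pi$, then $|T(y)|\ge2^{\nu-1}$.

*Proof.* The size of $T(y)$ is constant on $O(y)$. By Lemma 7, we may therefore assume that $H(x,y')=0$ for all $x\in S$ and $y'\in O(y)$. Lemma 2(2) then applies to each plane $g\Pi$ with $g\in T(y)$. Since $h$ does not vanish on $S$, there are $x\in S\cap\Pi$ and $z_0\in S\setminus\Pi$ with $h(x,z_0)\neq0$.

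Let $n$ be a unit normal to $\Pi$, and let $\sigma$ be the reflection in $\Pi$. For $g\in T(y)$ with $gx\in S$, put
$$\psi(g)=\frac{h(gx,gz)}{n\cdot z},\qquad z\in g^{-1}S\setminus\Pi .$$
Such a point $z$ exists because $S$ spans $\mathbb R^3$. By Lemma 2(2), the value does not depend on its choice. Put $\psi(g)=0$ if $gx\notin S$. Then $\psi(1)\ne0$ and $\psi(g\sigma)=-\psi(g)$.

Consider a product of at most $\nu-2$ factors $f_p$. If all its points lie in $\Pi$, it is invariant under $g\mapsto g\sigma$, so its sum against $\psi$ is zero. If it contains a factor $f_z$ with $z\notin\Pi$, the sum is zero by (1), applied to $(x,z,y)$ followed by the remaining points. Thus $\psi$ has strength $\nu-2$, and Lemma 6 applies. ∎

We can now verify (5).

* **$\operatorname{td}(y/F)=3$.** Lemma 2(1) and Lemma 7 give $|O(y)|=|T(y)|\ge4/\delta$.
* **$\operatorname{td}(y/F)=2$.** If $y$ lies in no $F$-plane, (6) gives $|O(y)|=|T(y)|\ge2/\delta$. Otherwise Lemma 8 gives $|O(y)|=|T(y)|/2\ge2/\delta$.
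* **$\operatorname{td}(y/F)\le1$.** Exclude the atoms on the axes of the nontrivial rotations $g^{-1}g'$ with $g,g'\in E(a,b)$. Since $|E(a,b)|\le2L^2$, there are $O_L(1)$ such atoms. For any other atom, two elements of $E(a,b,y)$ that agree on $y$ have opposite determinants. So (6) gives $|O(y)|\ge2^{\nu-3}=1/\delta$.

This completes the proof of Theorem 3. ∎

## 5 Conclusions

Spurious loss of sensitivity is distinct from local loss of injectivity. Theorem 1 gives whole manifolds of power-spectrum singularities at which no degenerate branches meet, which settles the existence question raised in [1].

The dimension bounds quantify how rare singular environments are. For a bounded semialgebraic set of codimension $c$, the $\varepsilon$-neighbourhood has volume of order $\varepsilon^c$. The upper estimate is [12] applied to its Zariski closure, and the lower one comes from a smooth piece. So $N\ge4$ neighbours drawn uniformly from a ball lie within $\varepsilon$ of a spurious power-spectrum singularity with probability $\Theta(\varepsilon^{N-1})$. For planar environments, which are symmetric singularities, the probability is $\Theta(\varepsilon^{N-2})$. For methane the exponents are three and two, consistent with the observation in [1] that symmetric singularities dominate.

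Raising the order beyond three changes the dimension of the spurious set by only a bounded amount for each fixed $\nu$, because neighbours can accumulate on an axis. When lines and shells hold boundedly many neighbours, each additional order up to five exactly halves the leading term. Truncating the basis cannot remove a null vector, so all the lower bounds persist for finite discretizations.

The results concern one species and a single centre. We have not determined the exact constant between $N+2$ and $N+5$ for the bispectrum, or the exact coefficient in Theorem 3 for $\nu\ge6$. We also leave open whether the restriction on shells in Theorem 3 is necessary, and whether Theorem 1 has an analogue for the bispectrum.

## References

1. S. N. Pozdnyakov, L. Zhang, C. Ortner, G. Csányi, M. Ceriotti. Local invertibility and sensitivity of atomic structure-feature mappings. *Open Res. Europe* 1, 126 (2021). arXiv:2109.11440.
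2. S. N. Pozdnyakov, M. J. Willatt, A. P. Bartók, C. Ortner, G. Csányi, M. Ceriotti. Incompleteness of atomic structure representations. *Phys. Rev. Lett.* 125, 166001 (2020).
3. F. Musil, A. Grisafi, A. P. Bartók, C. Ortner, G. Csányi, M. Ceriotti. Physics-inspired structural representations for molecules and materials. *Chem. Rev.* 121, 9759 (2021).
4. M. Domina, M. Ceriotti. Using large language models to probe the limits of atom-centered structural descriptors. arXiv:2607.26984 (2026).
5. J. Nigam, S. N. Pozdnyakov, K. K. Huguenin-Dumittan, M. Ceriotti. Completeness of atomic structure representations. arXiv:2302.14770.
6. S. Hordan, H. Derksen, M. Petrache, N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612 (2026).
7. M. Boutin, G. Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. *Adv. Appl. Math.* 32, 709 (2004).
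8. S. J. Gortler, L. Theran, D. P. Thurston. Generic unlabeled global rigidity. arXiv:1806.08688.
9. E. D. Bolker, B. Roth. When is a bipartite graph a rigid framework? *Pacific J. Math.* 90, 27 (1980).
10. A. J. Radcliffe, A. D. Scott. Reconstructing subsets of $\mathbb Z_n$. *J. Combin. Theory Ser. A* 83, 169 (1998).
11. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer (1998).
12. R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159, 177 (1993).
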